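# Anisotropic finite element meshes for prisms with rough cross-section: error estimates independent of the number of edges

Claude

*Autonomous unpublished manuscript*

**Abstract** We study scalar elliptic problems with Lipschitz coefficients and $L^2$ data in a prism $G\times Z$, together with the associated box-constrained optimal control problem. The cross-section may have any number of reentrant corners or a fractal boundary. For Dirichlet conditions, $G$ is any bounded simply connected domain. For Neumann conditions, $G$ is a quasidisk, the coefficients satisfy an orthogonality condition on the end faces, and the mesh overlaps the boundary. We construct anisotropic meshes of at most $N$ tetrahedra on which the $L^2$-error is $O(N^{-2/3})$ for elements of degree at least two and $O(N^{-2/3}\ln^{4/3}N)$ for linear elements. The exponent is optimal for $L^2$ data. The constants do not depend on the shape of $G$ in the Dirichlet case, and depend on it only through the quasidisk constant in the Neumann case. The estimates carry over to the variational discretization of the control problem and, with mapped elements, to bent and twisted prisms. Anisotropy is necessary: for a certain $C^1$ cross-section, shape-regular meshes of any fixed degree leave an error of at least $cN^{-1/2}\ln^{-5}N$.

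**Key Words** Edge singularities, anisotropic finite elements, rough domains, curved edges, Neumann problem, torsion function, optimal control, lower bounds.

**AMS subject classification** 65N30, 65N50, 49M25

## 1 Introduction

The subject of this paper is the discretization of the optimal control problem

$$\min_{u\in U^{\rm ad}}\ \frac12\|Su-y_d\|_\Omega^2+\frac\nu2\|u\|_\Omega^2,\qquad U^{\rm ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}, \tag{1.1}$$

with $y_d\in L^2(\Omega)$ and real numbers $\nu>0$, $u_a\le u_b$. We write $\|\cdot\|_U$ and $(\cdot,\cdot)_U$ for the norm and scalar product of $L^2(U)$. The domain is $\Omega=G\times Z$, where $Z=(0,1)$ and $G\subset\mathbb R^2$ is a simply connected domain of diameter one. The state $y=Su\in V$ solves

$$a(y,v):=(A\nabla y,\nabla v)_\Omega+(a_0y,v)_\Omega=(u,v)_\Omega\quad\forall v\in V,\qquad A=\begin{pmatrix}A'&b\\ b^T&A_{33}\end{pmatrix}. \tag{1.2}$$

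The matrix $A$ is symmetric, has eigenvalues in $[\Lambda^{-1},\Lambda]$ and is Lipschitz on $\bar\Omega$ with constant $\Lambda$. The block $A'$ is $2\times2$, and $0\le a_0\le\Lambda$. Two cases are treated.

**(D)** $V=H_0^1(\Omega)$. Nothing more is assumed.

**(N)** $V=H^1(\Omega)$, $a_0\ge\Lambda^{-1}$, and $b=0$ for $x_3\in\{0,1\}$. The cross-section is a $K$-quasidisk, that is, the image of a disc under a $K$-quasiconformal map of the plane.

Simply connected Lipschitz domains are quasidisks. So are the Koch snowflake and its polygonal approximations, with a common $K$. Variable coefficients allow us to include the Laplacian in bent, twisted or tapered prisms, whose edges are curved and have varying angles.

The solution $\bar u$ of (1.1) is characterized by

$$\bar y=S\bar u,\qquad \bar p=S(\bar y-y_d),\qquad(\nu\bar u+\bar p,u-\bar u)_\Omega\ge0\quad\forall u\in U^{\rm ad}. \tag{1.3}$$

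Apel, Sirch and Winkler [7] studied this problem for $A=I$ and a polygon $G$ with one reentrant angle $\omega$. They proved second order convergence for the variational discretization of Hinze [19], and for post-processed piecewise constant controls under an assumption on the active set. Their meshes have $N\sim h^{-3}$ elements, which are stretched along the edge and graded with a parameter below $\lambda=\pi/\omega$. The underlying estimate for the state equation is due to Apel and Sirch [6]. General polyhedra were treated by Apel and Nicaise [4], by Băcuţă, Nistor and Zikatanov [8] and, for the Dirichlet problem with $L^2$ data, by Apel, Lombardi and Winkler [3].

These papers localize at each edge, and their constants depend on the polyhedron. They give no information when the edges outnumber the unknowns. Nor do they show that anisotropy is needed: for the Dirichlet or Neumann Laplacian in a fixed polyhedron, isotropic grading also gives second order with $N\sim h^{-3}$ elements [5].

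Less is known for rough boundaries. The Besov regularity of Dahlke and DeVore [11] in Lipschitz domains corresponds to isotropic energy norm rates just below $N^{-1/2}$ in two dimensions, but only $N^{-1/4}$ in three. Boundary concentrated meshes are analysed in [20, 21], composite elements in [18], and a discontinuous Galerkin method for the planar snowflake in [17]. The multiscale method of [14] handles complex geometry with basis functions computed on a much finer mesh.

We prove that piecewise polynomials of degree $k$ on suitable anisotropic tetrahedral meshes satisfy, under (D) or (N),

$$\|Sf-S_hf\|_\Omega\le Ch^2\|f\|_\Omega,\qquad N\le\begin{cases}Ch^{-3}|\ln h|^2,&k=1,\\ Ch^{-3},&k\ge2.\end{cases} \tag{1.4}$$

The constant depends only on $k$, $\Lambda$ and, in case (N), on $K$. For the Dirichlet Laplacian, one constant serves all simply connected cross-sections. We also give a $C^1$ cross-section on which all shape-regular meshes are limited to the rate $N^{-1/2}$, up to logarithms, for either boundary condition. Thus anisotropy changes the exponent.

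The proof uses no singular exponents. Near the boundary, the energy of a solution is measured on the sublevel sets of the torsion function of the cross-section. Davies [12, Corollary 18] has an estimate of this type on sublevel sets of the distance function, where only the exponent $1/2$ is available. Comparing solution operators through torsion functions is familiar from shape optimization [9], and superharmonic weights are combined with Hardy's inequality in [23]. A Neumann solution does not decay at the boundary. We show that its gradient is nevertheless controlled by a *Dirichlet* torsion function, up to a vector field in $H^1$. Since the grading depends on $x_3$, the triangulation has to change from layer to layer.

Our estimates count elements and assume exact integration. We do not analyse the cost of computing torsion functions, and we do not treat post-processing.

Section 2 provides the regularity results. The meshes and the main theorems are presented in Section 3. Estimate (1.4) is proved in Sections 4 and 5, and the lower bound in Section 6.

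## 2 Regularity results

Positive constants $c,C$ depend only on $k$, $\Lambda$ and, in case (N), on $K$, unless stated otherwise. The symbol $\sim$ denotes two-sided bounds with such constants. Let $W=H_0^1(G)$ in case (D) and $W=H^1(G)$ in case (N). We write $\nabla'=(\partial_1,\partial_2)$, $d=\operatorname{dist}(\cdot,\partial G)$, and $D(\xi,r)$ for an open disc.

The first lemma expresses that the state is regular in the direction of the edges.

**Lemma 2.1.** *Let $f\in L^2(\Omega)$ and $y=Sf$. Then $y\in H^1(Z;W)\cap H^2(Z;L^2(G))$, and for almost every $x_3$*

$$(A'\nabla'y,\nabla'v)_G=(g,v)_G+(F,\nabla'v)_G\qquad\forall v\in W, \tag{2.1}$$

*where*

$$\|y\|_{H^1(\Omega)}+\|\nabla\partial_3y\|_\Omega+\|g\|_\Omega+\|F\|_{L^2(Z;H^1(G))}\le C\|f\|_\Omega. \tag{2.2}$$

*Proof.* Coercivity bounds $\|y\|_{H^1(\Omega)}$. Put $f_0=f-a_0y$.

In case (N), reflect across the end faces, extending $b$ oddly and $y,f_0,A',A_{33}$ evenly. The resulting problem is 2-periodic in $x_3$. Its coefficients are Lipschitz in $x_3$, because $b$ vanishes on the end faces. Difference quotients in $x_3$ give $\|\nabla\partial_3y\|_\Omega\le C(\|f_0\|_\Omega+\|\nabla y\|_\Omega)$.

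In case (D), take increasing finite-dimensional spaces $W_m$ with dense union in $W$. Let $y_m\in H_0^1(Z;W_m)$ be the Galerkin solution of $-\operatorname{div}A\nabla y=f_0$. It solves a system of ordinary differential equations with Lipschitz coefficients and therefore belongs to $H^2(Z;W_m)$. Integrating $(b\,\partial_3y_m,\nabla'v)_G$ by parts, we obtain

$$(A'\nabla'y_m,\nabla'v)_G-(2b\cdot\nabla'\partial_3y_m+A_{33}\partial_3^2y_m,v)_G=(f_m,v)_G\qquad\forall v\in W_m,$$

with $|f_m|\le|f_0|+C|\nabla y_m|$. Choose $v=-\partial_3^2y_m$, integrate over $Z$, and integrate the first term by parts in $x_3$. There are no boundary terms, since $\nabla'y_m=0$ on the end faces. Hence

$$(A\nabla\partial_3y_m,\nabla\partial_3y_m)_\Omega\le C(\|f_0\|_\Omega+\|\nabla y_m\|_\Omega)\|\nabla\partial_3y_m\|_\Omega,$$

and we let $m\to\infty$.

In both cases, testing (1.2) with products $v(x_1,x_2)\eta(x_3)$, $\eta\in C_c^\infty(Z)$, gives (2.1) with $g=f_0+\partial_3(b\cdot\nabla'y+A_{33}\partial_3y)$ and $F=-b\,\partial_3y$. □

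For the rest of this section we fix $t\in\bar Z$, work in the plane, and write $A'=A'(\cdot,t)$. The *torsion function* $w\in H_0^1(G)$ is defined by

$$-\operatorname{div}(B\nabla w)=1,\qquad B=\begin{cases}A'&\text{in case (D)},\\ A'/\det A'&\text{in case (N)}.\end{cases} \tag{2.3}$$

We use Ancona's form of Hardy's inequality [2], valid in every bounded simply connected plane domain:

$$\|v/d\|_G\le4\|\nabla v\|_G\qquad\forall v\in H_0^1(G). \tag{2.4}$$

**Lemma 2.2.** *The following statements hold for all $s>0$.*

(a) *The function $w$ is continuous on $\bar G$ and vanishes on $\partial G$. In $G$ we have $0<w\le C$, and $w(\eta)\sim w(\xi)$ if $|\eta-\xi|\le d(\xi)/2$.*

(b) *If $z\in H_0^1(G)$ and $-\operatorname{div}(B\nabla z)=g\in L^2(G)$, then*

$$\int_{\{w\le s\}}\big(|\nabla z|^2+z^2/d^2\big)\le Cs\|g\|_G^2.$$

(c) $\int_{\{w\ge s\}}d^{-2}\le C/s$.

(d) *Every point of $\{w\ge s\}$ lies in a connected subset of $\{w\ge cs\}$ of diameter at least $c\sqrt s$.*

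*Proof.* We use standard facts from [16, Chapter 8]. The torsion function of an open set $U\subset G$ is positive and continuous in $U$, and bounded by $C(\operatorname{diam}U)^2$. For $U=D(\xi,r)$ it is at least $cr^2$ on $D(\xi,r/2)$.

On $D(\xi,d(\xi))$, the function $w$ is the sum of the torsion function of this disc and a nonnegative solution of the homogeneous equation. Harnack's inequality gives the comparison in (a). It follows that $w(\xi)^2\le C\int_{D(\xi,d(\xi)/2)}w^2/d^2$. By (2.4), this tends to zero with $d(\xi)$.

For (b), let $z_s$ solve the Dirichlet problem with right-hand side $g$ in the open set $\{w>s\}$, and extend it by zero. The operator $T:g\mapsto z-z_s$ is symmetric, and it preserves positivity by the maximum principle. The torsion function of $\{w>s\}$ is $(w-s)^+$, so $T1=\min\{w,s\}\le s$. For bounded $g$, positivity implies $(Tg)^2\le T1\cdot T(g^2)$. Therefore

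$$\|Tg\|_G^2\le s\int_GT(g^2)=s\int_Gg^2\,T1\le s^2\|g\|_G^2,$$

and this bound extends to $L^2(G)$. Galerkin orthogonality now gives

$$(B\nabla(z-z_s),\nabla(z-z_s))_G=(g,Tg)_G\le s\|g\|_G^2.$$

Apply (2.4) to $z-z_s$, and note that $z_s$ and $\nabla z_s$ vanish almost everywhere on $\{w\le s\}$. This proves (b).

Taking $z=w$ yields $\int_{\{s\le w\le2s\}}d^{-2}\le C/s$. Summation over the levels $2^js$ gives (c).

For (d), let $U$ be the component of $\{w>s/2\}$ that contains the given point. Its torsion function is $w-s/2$, so $s/2\le C(\operatorname{diam}U)^2$. □

In case (N) we need three properties of quasidisks. There is $K_1\ge1$, depending only on $K$, such that for $\xi\in G$ and $0<r\le1$:

**(Q1)** The set $G\cap D(\xi,r)$ contains a disc of radius $r/K_1$.

**(Q2)** $\min_{\gamma\in\mathbb R}\|v-\gamma\|_{G\cap D(\xi,r)}\le K_1r\|\nabla v\|_{G\cap D(\xi,K_1r)}$ for all $v\in H^1(G)$.

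**(Q3)** Every $g\in L^2(G)$ with mean zero equals $-\operatorname{div}F_1$ for some $F_1\in H_0^1(G)^2$ with $\|F_1\|_{H^1(G)}\le K_1\|g\|_G$.

Indeed, a quasidisk is a John domain with a constant depending only on $K$ [15]. This gives (Q1), and (Q3) by [1, 13]. For (Q2), let $\varrho$ be the inversion in the circle, conjugated with the quasiconformal map that defines $G$. Then $v\circ\varrho$ extends $v$ to $H^1_{\rm loc}(\mathbb R^2)$, and $\varrho$ changes Dirichlet integrals by at most the factor $K^2$. By quasisymmetry, $|\varrho(\eta)-\xi_0|\le C|\eta-\xi_0|$ for $\xi_0\in\partial G$ and $\eta\notin G$; see [15]. So (Q2) follows from Poincaré's inequality on discs.

The next lemma puts the two boundary conditions on the same footing.

**Lemma 2.3.** *Let $g\in L^2(G)$, $F\in H^1(G)^2$ and $M=\|g\|_G+\|F\|_{H^1(G)}$. Suppose that $z\in W$ satisfies*

$$(A'\nabla z,\nabla v)_G=(g,v)_G+(F,\nabla v)_G\qquad\forall v\in W.$$

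*Then $\nabla z=P+Q$, where*

$$\|P\|_G+\|Q\|_{H^1(G)}\le CM,\qquad\int_{\{w\le s\}}|P|^2\le CsM^2\quad\forall s>0. \tag{2.5}$$

*In case (D) one can take $Q=0$, and also $\int_{\{w\le s\}}z^2/d^2\le CsM^2$.*

*Proof.* The bound for $\|P\|_G$ follows from the second estimate with $s=\max w$. Case (D) is Lemma 2.2(b) with right-hand side $g-\operatorname{div}F$.

In case (N), the choice $v=1$ shows that $g$ has mean zero. With $F_1$ from (Q3), the field $\sigma=A'\nabla z-F-F_1$ is orthogonal to $\nabla H^1(G)$. Let $O$ be the rotation by $\pi/2$. The closed space $O\nabla H_0^1(G)$ is also orthogonal to $\nabla H^1(G)$. Let $O\nabla\psi$ be the projection of $\sigma$ onto this space.

The remainder $\sigma-O\nabla\psi$ is curl-free. As $G$ is simply connected, it equals $\nabla\vartheta$ with $\vartheta\in H^1_{\rm loc}(G)$. It is orthogonal to the gradients of all truncations of $\vartheta$, and hence vanishes. Thus $\nabla z=P+Q$ with

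$$P=(A')^{-1}O\nabla\psi,\qquad Q=(A')^{-1}(F+F_1),\qquad\|Q\|_{H^1(G)}\le CM.$$

We have $O^T(A')^{-1}O=A'/\det A'=B$. The orthogonality of $\nabla z$ to $O\nabla H_0^1(G)$ therefore reads

$$-\operatorname{div}(B\nabla\psi)=\operatorname{div}(O^TQ).$$

Lemma 2.2(b), applied to $\psi$, completes the proof. □

## 3 Discretization

Let $k\ge1$ and $h=1/n$ with an integer $n\ge3$. Put

$$\ell_h=\begin{cases}|\ln h|,&k=1,\\ 1,&k\ge2,\end{cases}\qquad\delta=\frac{h^2}{\ell_h},\qquad\rho=\Big(\frac\delta w\Big)^{1/(k+1)}. \tag{3.1}$$

Where $w\ge\delta$, the width of an element is to be at most $\rho d$. We extend this requirement to all $x\in\mathbb R^2$ by the positive, 1-Lipschitz function

$$H(x)=\min\Big\{\sqrt\delta,\ \min_{\xi:\,w(\xi)\ge\delta}\big(\rho(\xi)d(\xi)+|x-\xi|\big)\Big\}. \tag{3.2}$$

The inner minimum is omitted if $\{w\ge\delta\}$ is empty. For orientation, take the domain of [7] and $k=1$. Along the bisector of the reentrant angle, at distance $r$ from the corner, $\rho d$ behaves like $\sqrt\delta\,r^{1-\lambda/2}$.

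*Planar meshes.* Set $K_1=1$ in case (D), and $\kappa=1/(160K_1^2)$ in both cases. For any 1-Lipschitz function $H:\mathbb R^2\to(0,1]$, take the maximal dyadic squares $q$ whose side is at most $\kappa\min_qH$. By maximality, the side exceeds $\kappa H/3$ everywhere on $q$. Hence the sides of touching squares differ by at most a factor two.

Join the centre of each square to all corners of squares on its boundary. This gives a conforming triangulation $\mathcal G(H)$ of the plane into closed right isosceles triangles $\tau$, with

$$\kappa H/5\le h_\tau:=\operatorname{diam}\tau\le\kappa H\quad\text{on }\tau. \tag{3.3}$$

If $\tilde H\le H$, then $\mathcal G(\tilde H)$ refines $\mathcal G(H)$, because the squares are nested and each is cut along both diagonals.

*Tetrahedral meshes.* Let $t_i=ih$ and $Z_i=[t_{i-1},t_i]$. Let $H_i$ be the function (3.2) for $t=t_i$. Denote by $\mathcal S_i$ the set of triangles of $\mathcal G(\min\{H_{i-1},H_i\})$ that meet $G$. Extrude them through $Z_i$ in two layers of height $h/2$. Cut each pentahedron into three tetrahedra, using an ordering of the vertices so that the cuts match within the slab.

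The meshes of two slabs need not match in their common plane $x_3=t_i$, but both traces are refined by $\mathcal R_i=\mathcal G(\min\{H_{i-1},H_i,H_{i+1}\})$. A tetrahedron touching this plane is the convex hull of a simplex $e$ in the plane and a simplex $e'$ in the midplane of its slab. Replace it by the convex hulls of $e'$ with the pieces into which $\mathcal R_i$ divides $e$. The result is a conforming mesh $\mathcal T_h$.

The last step only enlarges the finite element space, so no angle condition is needed for the new pieces. If $A'$ does not depend on $x_3$, this step is void and $\mathcal T_h$ is of tensor product type, as in [7].

*Spaces.* Consider the continuous functions that are polynomials of degree at most $k$ on each $T\in\mathcal T_h$. In case (N), $V_h$ consists of their restrictions to $\Omega$. In case (D), we also require them to vanish for $x_3\in\{0,1\}$ and on every pentahedron whose base is not contained in $G$. In both cases $V_h\subset V$, and $S_hf\in V_h$ is defined by

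$$a(S_hf,v_h)=(f,v_h)_\Omega\qquad\forall v_h\in V_h.$$

**Lemma 3.1.** *The mesh $\mathcal T_h$ has at most $Ch^{-3}\ell_h^2$ elements.*

This is proved in Section 4. The proof of the following main result is given in Section 5.

**Theorem 3.2.** *Assume (D) or (N). For every $f\in L^2(\Omega)$,*

$$\|Sf-S_hf\|_\Omega+h\|Sf-S_hf\|_{H^1(\Omega)}\le Ch^2\|f\|_\Omega.$$

*The constant depends only on $k$, $\Lambda$ and, in case (N), on $K$.*

With a budget of $N$ elements, the $L^2$-error is thus at most $CN^{-2/3}\|f\|_\Omega$ for $k\ge2$, and at most $CN^{-2/3}\ln^{4/3}N\,\|f\|_\Omega$ for $k=1$.

Following [19], let $\bar u_h\in U^{\rm ad}$, $\bar y_h$ and $\bar p_h$ solve (1.3) with $S_h$ in place of $S$.

**Theorem 3.3.** *Assume (D) or (N). Then*

$$\|\bar u-\bar u_h\|_\Omega+\|\bar y-\bar y_h\|_\Omega+\|\bar p-\bar p_h\|_\Omega\le C(1+\nu^{-1})h^2\big(\|\bar u\|_\Omega+\|y_d\|_\Omega\big).$$

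*Proof.* We use the argument of [19]. Adding the two variational inequalities gives

$$\nu\|\bar u-\bar u_h\|_\Omega^2+\|S_h(\bar u-\bar u_h)\|_\Omega^2\le\big((S-S_h)(\bar y-y_d)+S_h(S-S_h)\bar u,\ \bar u_h-\bar u\big)_\Omega.$$

Theorem 3.2 and the uniform boundedness of $S$ and $S_h$ in $L^2(\Omega)$ yield the estimate for the control. The other two follow from

$$\bar y-\bar y_h=(S-S_h)\bar u+S_h(\bar u-\bar u_h),\qquad\bar p-\bar p_h=(S-S_h)(\bar y-y_d)+S_h(\bar y-\bar y_h). \tag{3.4}$$

□

These rates cannot be reached with isotropic meshes, even adaptive ones. Call a tetrahedron $T$ *$\gamma$-regular* if it contains a ball of radius $\gamma\operatorname{diam}T$.

**Theorem 3.4.** *Let $A=I$, with $a_0=0$ in case (D) and $a_0=1$ in case (N). There are a cross-section $G$ of class $C^1$ and, in each case, a function $f\in C(\bar\Omega)$ with the following property. For all $k\ge1$ and $\gamma>0$ there are $c,N_0>0$ such that the Galerkin solution satisfies*

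$$\|Sf-S_hf\|_\Omega\ge cN^{-1/2}\ln^{-5}N$$

*whenever the functions of the trial space $V_h\subset V$ are polynomials of degree at most $k$ on each of $N\ge N_0$ given $\gamma$-regular tetrahedra and vanish on the rest of $\Omega$. For a suitable $y_d$, a bound of the same form holds for $\|\bar y-\bar y_h\|_\Omega+\|\bar p-\bar p_h\|_\Omega$.*

The proof is postponed to Section 6.

**Remark 3.5.** The exponent $2/3$ cannot be improved by any choice of space. If $\dim V_h<m$, then $\|S-S_h\|_{L^2\to L^2}$ is at least the $m$-th largest eigenvalue of $S$. Comparison with an inscribed cube bounds this eigenvalue from below by $c(G)m^{-2/3}$.

The same argument shows that case (N) needs a geometric hypothesis. A comb with $m$ teeth of fixed length carries $m$ functions with disjoint supports and uniformly bounded Rayleigh quotients. Then $\|S-S_h\|_{L^2\to L^2}\ge c$ whenever $\dim V_h<m$.

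**Remark 3.6.** Let $\Phi$ be a $C^{1,1}$ diffeomorphism of $\mathbb R^3$. The operator $-\Delta$, or $-\Delta+\mathrm{Id}$, in $\Phi(\Omega)$ transforms into (1.2) with $A=|\det D\Phi|(D\Phi^TD\Phi)^{-1}$ and $a_0=0$, or $a_0=|\det D\Phi|$. The right-hand side is multiplied by $|\det D\Phi|$. Hence Theorem 3.2, and with it Theorem 3.3, holds in $\Phi(\Omega)$ for the elements mapped by $\Phi$, with constants that also depend on $\Phi$. The condition on $b$ in case (N) says that the images of the vertical lines meet the end faces at right angles.

**Remark 3.7.** The proofs use only properties (a)–(d) of Lemma 2.2. So $w$ may be replaced by any continuous function that agrees with it up to a bounded factor.

If $G$ is Lipschitz, one may even replace $w$ by $d$, with constants depending on the Lipschitz character. Then (a) is clear, (c) follows from $|\{d\le s\}|\le Cs$, and (d) from the cone property. For (b) we use the translation argument of Savaré [22]. Extend $z$ by zero and take a smooth field $X$ that points transversally out of $G$. For small $s$, the function $z^s(\xi)=z(\xi+CsX(\xi))$ belongs to $H_0^1(G)$ and vanishes where $d\le s$. Passing from $z$ to $z^s$ increases $\frac12(B\nabla z,\nabla z)_G-(g,z)_G$ by at most $Cs\|g\|_G^2$. Hence $\|\nabla(z-z^s)\|_G^2\le Cs\|g\|_G^2$, and (2.4) gives (b).

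The mesh is then explicit and of tensor product type for every $A$, with $H=\min\{\sqrt\delta,(\delta d^k)^{1/(k+1)}\}$ in the part of $G$ where $d\ge\delta$.

## 4 Properties of the planar meshes

In this section $t$ is fixed and $H$ is given by (3.2). We twice split a set $\{w\ge c\delta\}$ into the levels $\{2^jc\delta\le w<2^{j+1}c\delta\}$. Only $0\le j\le C|\ln h|$ occur, and over this range

$$\sum_j2^{-j(k-1)/(k+1)}\le C\ell_h. \tag{4.1}$$

*Proof of Lemma 3.1.* Let $G_1$ be the set of points at distance at most one from $G$. We show that

$$\int_{G_1}H^{-2}\le C\ell_h/\delta. \tag{4.2}$$

The points with $H=\sqrt\delta$ contribute at most $C/\delta$. At any other point $x$, let $\xi$ attain the inner minimum in (3.2).

Suppose first that $|x-\xi|\le d(\xi)/2$. By Lemma 2.2(a), $w(x)\ge c\delta$ and $H(x)\ge c\rho(x)d(x)$. By Lemma 2.2(c) and (4.1), these points contribute at most

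$$C\int_{\{w\ge c\delta\}}(w/\delta)^{2/(k+1)}d^{-2}\le C\sum_j\frac{2^{2j/(k+1)}}{2^j\delta}\le\frac{C\ell_h}\delta.$$

Otherwise $r=H(x)$ satisfies $d(\xi)/2<|x-\xi|\le r<\sqrt\delta$. By Lemma 2.2(d), there is $c_1\in(0,1]$ such that every circle about $\xi$ of radius $s<c_1r$ contains a point $\eta_s$ with $w(\eta_s)\ge c\delta$. Here $d(\eta_s)\le3r$. On the arc of length $\min\{d(\eta_s),2\pi s\}$ centred at $\eta_s$, we have $d\sim d(\eta_s)$ and, with a smaller $c$, still $w\ge c\delta$. The integral of $1/d$ over this arc is therefore at least $cs/r$. Integration in $s$ gives

$$\int_{D(\xi,r)\cap\{w\ge c\delta\}}d^{-1}\ge cr.$$

Since $d(\eta)+|x-\eta|\le5r$ on this set,

$$H(x)^{-2}\le C\int_{\{w\ge c\delta\}}\frac{\mathrm d\eta}{d(\eta)\,(d(\eta)+|x-\eta|)^3}.$$

The integral of the right-hand side over $x\in\mathbb R^2$ is at most $C\int_{\{w\ge c\delta\}}d^{-2}\le C/\delta$. This proves (4.2).

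By (3.3) and (4.2), each $\mathcal S_i$ and each $\mathcal R_i$ has at most $C\ell_h/\delta=Ch^{-2}\ell_h^2$ triangles inside $G_1$. A tetrahedron over $\sigma\in\mathcal S_i$ is cut into no more pieces than $\sigma$ is cut by $\mathcal R_{i-1}$ or $\mathcal R_i$. There are $1/h$ slabs, and the assertion follows. □

We turn to approximation. Put $G^\sharp=G$ in case (N). In case (D), put $G^\sharp=\mathbb R^2$ and extend the functions of $W$ by zero. Then (Q1) and (Q2) hold for $G^\sharp$ in both cases.

Let $\mathcal G$ be the set of triangles of $\mathcal G(H)$ that meet $G$. For $\tau\in\mathcal G$, fix $x_\tau\in\tau\cap G$ and put $D_\tau=G^\sharp\cap D(x_\tau,2h_\tau)$. If $v$ is piecewise polynomial on $\mathcal G$, let $v_\tau$ be the polynomial that equals $v$ on $\tau$. Define

$$\mathcal E(z,v)^2=\sum_{\tau\in\mathcal G}\Big(h^{-2}\|z-v_\tau\|_{D_\tau}^2+\|\nabla(z-v_\tau)\|_{D_\tau}^2\Big).$$

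The use of $D_\tau$ keeps control of $v_\tau$ even when $\tau\cap G$ is very small.

**Lemma 4.1.** *Let $z$ and $M$ be as in Lemma 2.3, and let $e\in W$. There is a continuous function $v$, piecewise of degree at most $k$ on $\mathcal G$, such that*

$$\mathcal E(z+e,v)\le C\big(hM+\|\nabla e\|_G\big).$$

*In case (D), $v$ vanishes on all triangles that are not contained in $G$.*

*Proof. Step 1: reduction to local errors.* Let $D_\tau^*=D(x_\tau,H(x_\tau)/10)$. These discs have bounded overlap, by (3.3) and the Lipschitz continuity of $H$. Let $D'_\tau$ and $D''_\tau$ be the intersections of $G^\sharp$ with the concentric discs that are smaller by the factors $K_1$ and $K_1^2$. The second of these discs has radius at least $16h_\tau$. If $\tau'$ touches $\tau$, then $h_{\tau'}\le5h_\tau$, and so $D_{\tau'}\subset D''_\tau$.

For $\tilde z\in W$ put

$$\varepsilon_\tau(\tilde z)=\min_{q\in\mathcal P_k}\|\nabla(\tilde z-q)\|_{D'_\tau}.$$

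By (Q2), there is $q_\tau\in\mathcal P_k$ with

$$h_\tau^{-1}\|\tilde z-q_\tau\|_{D''_\tau}+\|\nabla(\tilde z-q_\tau)\|_{D''_\tau}\le C\varepsilon_\tau(\tilde z). \tag{4.3}$$

In case (D), call $\tau$ a boundary triangle if $\tau\not\subset G$. For these triangles we set instead $q_\tau=0$ and

$$\varepsilon_\tau(\tilde z)=\|\nabla\tilde z\|_{D'_\tau}+\|\tilde z/d\|_{G\cap D'_\tau}.$$

Since $d\le Ch_\tau$ on $G\cap D'_\tau$, inequality (4.3) remains valid.

Take $\tilde z=z+e$. At each Lagrange node, give $v$ the value of $q_{\tau'}$ for one triangle $\tau'\in\mathcal G$ containing the node. Choose a boundary triangle whenever possible. By (Q1), equivalence of norms on $\mathcal P_k$, and (4.3), touching triangles satisfy

$$\|q_{\tau'}-q_\tau\|_{L^\infty(\tau)}\le Ch_\tau^{-1}\|q_{\tau'}-q_\tau\|_{D_\tau}\le C\big(\varepsilon_\tau(\tilde z)+\varepsilon_{\tau'}(\tilde z)\big).$$

This bounds the nodal values of $v_\tau-q_\tau$. Together with (4.3) and $h_\tau\le h$, it gives $\mathcal E(\tilde z,v)^2\le C\sum_\tau\varepsilon_\tau(\tilde z)^2$.

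Each $\varepsilon_\tau$ is a seminorm. Bounded overlap and, in case (D), inequality (2.4) give $\sum_\tau\varepsilon_\tau(e)^2\le C\|\nabla e\|_G^2$. As $\delta\ell_h=h^2$, it remains to prove

$$\sum_\tau\varepsilon_\tau(z)^2\le C\delta\ell_hM^2. \tag{4.4}$$

*Step 2: triangles for which $w<\delta$ on $G\cap D^*_\tau$.* We use $\nabla z=P+Q$. In case (N), apply (Q2) to $Q$ and take a linear polynomial $q$. This gives

$$\varepsilon_\tau(z)\le\|P\|_{G\cap D_\tau^*}+C\sqrt\delta\,\|\nabla Q\|_{G\cap D_\tau^*}.$$

In case (D), we have $\varepsilon_\tau(z)\le\|P\|_{G\cap D_\tau^*}+\|z/d\|_{G\cap D_\tau^*}$. By Lemma 2.3 with $s=\delta$, these triangles contribute at most $C\delta M^2$ to (4.4).

*Step 3: the remaining triangles.* Now $D_\tau^*$ contains a point $\xi$ with $w(\xi)\ge\delta$. Definition (3.2) implies

$$H(x_\tau)\le\tfrac{10}9\rho(\xi)d(\xi),\qquad D_\tau^*\subset D(\xi,\tfrac29d(\xi)).$$

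By Vitali's lemma, there are points $\xi_m\in\{w\ge\delta\}$, with $d_m=d(\xi_m)$, such that the discs $D(\xi_m,d_m/100)$ are disjoint and the discs $D(\xi_m,d_m/20)$ cover $\{w\ge\delta\}$. The discs $U_m=D(\xi_m,d_m/2)$ then have bounded overlap. Assign $\tau$ to an index $m$ with $\xi\in D(\xi_m,d_m/20)$. Then

$$D_\tau^*\subset D(\xi_m,d_m/3),\qquad H(x_\tau)\le\min\{\sqrt\delta,\ C\rho(\xi_m)d_m\}. \tag{4.5}$$

Put $M_m=\|g\|_{U_m}+\|F\|_{H^1(U_m)}+\|P\|_{U_m}+\|Q\|_{H^1(U_m)}$, so that $\sum_mM_m^2\le CM^2$. Let $l$ be a linear function whose gradient is the mean of $Q$ over $U_m$. Then

$$\|\nabla(z-l)\|_{U_m}\le\|P\|_{U_m}+Cd_mM_m,\qquad\|\operatorname{div}(A'\nabla(z-l))\|_{U_m}\le CM_m.$$

On $U'_m=D(\xi_m,2d_m/5)$, the interior $H^2$ estimate gives $d_m\|\nabla^2z\|_{U'_m}\le CM_m$. Since $A'$ is Lipschitz, it follows that $\|A'(\xi_m):\nabla^2z\|_{U'_m}\le CM_m$.

Let $z_1\in H_0^1(U'_m)$ solve $A'(\xi_m):\nabla^2z_1=A'(\xi_m):\nabla^2z$. Then $z_2=z-l-z_1$ solves a homogeneous equation with constant coefficients. Regularity on the disc for $z_1$, and interior estimates for $z_2$, yield

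$$\|\nabla^2z_1\|_{U'_m}+d_m^{-1}\|\nabla z_1\|_{U'_m}\le CM_m,\qquad d_m^k\|\nabla^{k+1}z_2\|_{D(\xi_m,d_m/3)}\le C\big(\|P\|_{U_m}+d_mM_m\big).$$

By the Bramble–Hilbert lemma,

$$\varepsilon_\tau(z)\le CH(x_\tau)\|\nabla^2z_1\|_{D_\tau^*}+CH(x_\tau)^k\|\nabla^{k+1}z_2\|_{D_\tau^*}.$$

Using (4.5) and $\rho(\xi_m)\le1$, we see that the triangles assigned to $m$ contribute at most $C\delta M_m^2+C\rho(\xi_m)^{2k}\|P\|_{U_m}^2$. Finally, Lemma 2.2(a), (2.5) and (4.1) give

$$\sum_m\rho(\xi_m)^{2k}\|P\|_{U_m}^2\le C\int_{\{w\ge c\delta\}}\Big(\frac\delta w\Big)^{\frac{2k}{k+1}}|P|^2\le C\sum_j2^{-\frac{2kj}{k+1}}\,2^j\delta M^2\le C\delta\ell_hM^2.$$

This proves (4.4). □

## 5 Proof of the finite element error estimate

*Proof of Theorem 3.2.* Let $y=Sf$. It suffices to find $v_h\in V_h$ with

$$\|y-v_h\|_{H^1(\Omega)}\le Ch\|f\|_\Omega. \tag{5.1}$$

Céa's lemma and the Aubin–Nitsche argument then give both estimates. Write $y(t)=y(\cdot,t)$.

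*Step 1: approximation in the planes $x_3=t_i$.* Let $I$ be one of the intervals $Z_j$ with endpoint $t_i$. The weight $\theta(t)=(4-6|t-t_i|/h)/h$ satisfies $\int_I\theta q=q(t_i)$ for linear $q$. Let $\tilde y_i$, $g_i$ and $F_i$ be the integrals over $I$ of $\theta y$, $\theta g$ and $\theta F$, with $g$ and $F$ from Lemma 2.1. Taylor's formula gives

$$h^{-1}\|y(t_i)-\tilde y_i\|_G+\|\nabla'(y(t_i)-\tilde y_i)\|_G\le Ch^{1/2}\|\nabla\partial_3y\|_{G\times I}. \tag{5.2}$$

Averaging (2.1), we obtain

$$(A'(t_i)\nabla'\tilde y_i,\nabla'v)_G=(g_i,v)_G+(F_i+R_i,\nabla'v)_G\qquad\forall v\in W,$$

where $R_i=\int_I\theta(t)(A'(t_i)-A'(t))\nabla'y(t)\,\mathrm dt$.

Choose $e_i\in W$ with $(A'(t_i)\nabla'e_i,\nabla'v)_G=(R_i,\nabla'v)_G$ for all $v\in W$. In case (N) this is possible by (Q2) with $r=1$. Then $z=\tilde y_i-e_i$ satisfies the hypothesis of Lemma 2.3 with data $g_i,F_i$, and

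$$hM+\|\nabla'e_i\|_G\le Ch^{1/2}\big(\|g\|_{G\times I}+\|F\|_{L^2(I;H^1(G))}+\|\nabla y\|_{G\times I}\big).$$

Let $v_i$ be the approximation of $\tilde y_i$ on $\mathcal G(H_i)$ given by Lemma 4.1. In case (D) we have $y(0)=y(1)=0$ and take $v_0=v_n=0$ instead. Put $\mathcal E_i=\mathcal E(y(t_i),v_i)$. By (5.2), bounded overlap and (2.2),

$$\sum_{i=0}^n\mathcal E_i^2\le Ch\|f\|_\Omega^2. \tag{5.3}$$

*Step 2: approximation on the pentahedra.* Let $\phi_i(x_3)$ be the hat functions for the nodes $t_i$. Put $y^I=\sum_iy(t_i)\phi_i$ and $v=\sum_iv_i\phi_i$. One-dimensional interpolation estimates and the definition of $\mathcal E_i$ give

$$\|y-y^I\|_{H^1(\Omega)}\le Ch\|\partial_3y\|_{H^1(\Omega)},\qquad\|y^I-v\|_{H^1(\Omega)}^2\le Ch\sum_i\mathcal E_i^2.$$

Hence $\|y-v\|_{H^1(\Omega)}\le Ch\|f\|_\Omega$.

*Step 3: passage to tetrahedra.* In each slab, let $v_h$ be the Lagrange interpolant of $v$ of degree $k$ on the tetrahedra *before* their subdivision by the meshes $\mathcal R_i$. Both $v_{i-1}$ and $v_i$ are polynomials on each $\sigma\in\mathcal S_i$. So the trace of $v_h$ on the plane $x_3=t_i$ equals $v_i$ from either side. Thus $v_h$ is continuous, and it is piecewise polynomial on the finer mesh $\mathcal T_h$. In case (D) it vanishes on the end faces and over every $\sigma\not\subset G$. Therefore $v_h\in V_h$.

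Fix $\sigma\in\mathcal S_i$. Let $\gamma_\sigma$ be the mean of $v_i-v_{i-1}$ over $\sigma$. On $\sigma\times Z_i$,

$$v=v_{i-1}+\gamma_\sigma\phi_i+r,\qquad r=(v_i-v_{i-1}-\gamma_\sigma)\phi_i.$$

The first two terms lie in $\mathcal P_k$ and are reproduced by the interpolation. Moreover, $|r|\le C\|\nabla'(v_i-v_{i-1})\|_\sigma$. As $h_\sigma\le h$, scaling to a reference pentahedron shows that the gradients of $r$ and of its interpolant are bounded by $Ch_\sigma^{-1}\|\nabla'(v_i-v_{i-1})\|_\sigma$. Consequently

$$\|v-v_h\|_{H^1(\sigma\times Z_i)}^2\le Ch\|\nabla'(v_i-v_{i-1})\|_\sigma^2. \tag{5.4}$$

Let $\tau\in\mathcal G(H_i)$ and $\tau'\in\mathcal G(H_{i-1})$ contain $\sigma$. Choose $x_\sigma\in\sigma\cap G$ and put $U_\sigma=G^\sharp\cap D(x_\sigma,h_\sigma)$. These sets have bounded overlap, and $U_\sigma\subset D_\tau\cap D_{\tau'}$. By (Q1),

$$\|\nabla'(v_i-v_{i-1})\|_\sigma\le C\|\nabla'((v_i)_\tau-(v_{i-1})_{\tau'})\|_{U_\sigma}.$$

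Insert $y(t_i)$ and $y(t_{i-1})$ on the right and sum over $\sigma$. This yields

$$\sum_{\sigma\in\mathcal S_i}\|\nabla'(v_i-v_{i-1})\|_\sigma^2\le C\big(\mathcal E_i^2+\mathcal E_{i-1}^2+h\|\nabla'\partial_3y\|_{G\times Z_i}^2\big).$$

With (5.3), (5.4) and (2.2), we obtain $\|v-v_h\|_{H^1(\Omega)}\le Ch\|f\|_\Omega$. This proves (5.1). □

## 6 A lower bound for isotropic meshes

The cross-section is built from a lacunary series. Such series are a classical source of rough boundaries; compare the counterexamples to Sobolev regularity in [10]. In this section, constants may depend on $k$ and $\gamma$.

*Proof of Theorem 3.4. Step 1: domain and data.* Let $m_j=j!$ and $\alpha_j=1/(2j^2)$. Define $\varphi$ on the unit disc $\mathbb D\subset\mathbb C$ by

$$\varphi(0)=0,\qquad\varphi'(z)=c_0\exp\Big(\sum_{j\ge1}\alpha_jz^{m_j}\Big),\quad c_0>0.$$

Since $\sum_j\alpha_j<1$, the derivative is continuous on $\bar{\mathbb D}$ and has positive real part there. So $\varphi$ is bi-Lipschitz, and $G=\varphi(\mathbb D)$ is a $C^1$ domain and a quasidisk. Choose $c_0$ such that $\operatorname{diam}G=1$.

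On the rectangle $R=\{0<\operatorname{Re}\zeta<1,\ |\operatorname{Im}\zeta|<1\}$, the map $\chi(\zeta)=\varphi(e^{-\zeta})$ is conformal and bi-Lipschitz. Let $\Psi$ be its inverse. Choose $U\in C^\infty(\bar{\mathbb D})$ as follows.

- In case (D), $U=0$ on $\partial\mathbb D$ and $U(e^{-\zeta})=\operatorname{Re}\zeta$ on $R$.
- In case (N), $\partial_nU=0$ on $\partial\mathbb D$ and $U(e^{-\zeta})=\operatorname{Im}\zeta$ on $R$.

Take $\eta\in C_c^\infty(Z)$ with $\eta=1$ on $[1/4,3/4]$, and put $y=(U\circ\varphi^{-1})\,\eta(x_3)$. By conformal invariance of the Dirichlet integral, $y=Sf$ with $f=-\Delta y+a_0y\in C(\bar\Omega)$. On $\chi(R)\times(1/4,3/4)$, the function $\partial_1y-\mathrm i\partial_2y$ equals $\Psi'$ times a constant of modulus one.

*Step 2: derivatives of $\Psi$.* Up to an additive constant,

$$\beta(\zeta):=\log\chi'(\zeta)=-\zeta+\sum_l\alpha_le^{-m_l\zeta}.$$

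Consider the strip $\Sigma_j=\{\zeta\in R:1<m_j\operatorname{Re}\zeta<2\}$ and a derivative $\beta^{(p)}$ with $1\le p\le k$. The term $l=j$ has modulus $\sim\alpha_jm_j^p$. Relative to it, the terms with $l<j$ and the derivative of $-\zeta$ are $O(1/j)$. The terms with $l>j$ have relative size at most $C\sum_{l>j}(m_l/m_j)^pe^{-m_l/m_j}$, which also tends to zero. Hence $|\beta^{(p)}|\sim\alpha_jm_j^p$ on $\Sigma_j$ for large $j$.

Repeated differentiation of $\Psi'\circ\chi=e^{-\beta}$ gives

$$\Psi^{(k+1)}\circ\chi=e^{-(k+1)\beta}\big(-\beta^{(k)}+Y_k\big),$$

where $Y_k$ is a linear combination of products of at least two derivatives of $\beta$, of total order $k$. Thus $|Y_k|\le C\alpha_j^2m_j^k$ on $\Sigma_j$. For large $j$ it follows that

$$|\Psi^{(k+1)}|\ge c\,\alpha_jm_j^k\quad\text{on }\chi(\Sigma_j). \tag{6.1}$$

*Step 3: counting.* The set $\chi(\Sigma_j)\times(1/4,3/4)$ contains at least $c_1m_j^2$ disjoint balls of radius $2r$, where $r=c_2/m_j$. Let $j$ be minimal with $c_1m_j^2\ge2N$. Then $j\le C\ln N$ and $m_j\le Cj\sqrt N$. At least half of the balls contain none of the tetrahedra entirely.

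Each of these balls contains a ball of radius $\gamma r$ on which $y_h=S_hf$ is a single polynomial. Indeed, if the concentric ball of radius $r$ meets no tetrahedron, then $y_h=0$ there. Otherwise it shares a point with a tetrahedron of diameter at least $r$. Shrink this tetrahedron towards the common point until its diameter is $r$, and take an inscribed ball.

The ball of radius $\gamma r$ contains a vertical cylinder of radius and height $s=\gamma r/2$. On each horizontal section $D(z_0,s)$, the function $\partial_1y_h-\mathrm i\partial_2y_h$ is a polynomial of degree at most $k-1$ in $z=x_1+\mathrm ix_2$ and $\bar z$. It is therefore orthogonal to $(z-z_0)^k$. Projection onto this monomial gives

$$\|\nabla'(y-y_h)\|_{D(z_0,s)}^2\ge\frac{\pi s^{2k+2}}{k+1}\,\frac{|\Psi^{(k+1)}(z_0)|^2}{(k!)^2}.$$

By (6.1), each of the cylinders contributes at least $c\alpha_j^2m_j^{-3}$ to the squared energy error. Galerkin orthogonality then yields

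$$\|f\|_\Omega\|y-y_h\|_\Omega\ge(f,y-y_h)_\Omega=a(y-y_h,y-y_h)\ge\frac{c\,\alpha_j^2}{m_j}\ge\frac{c}{\sqrt N\,\ln^5N}.$$

For the control problem, put $\bar p=Sf$ and let $\bar u$ be the pointwise projection of $-\bar p/\nu$ onto $[u_a,u_b]$. With $\bar y=S\bar u$ and $y_d=\bar y-f$, system (1.3) is satisfied. The second identity in (3.4) gives

$$\|(S-S_h)f\|_\Omega\le\|\bar p-\bar p_h\|_\Omega+C\|\bar y-\bar y_h\|_\Omega,$$

which proves the last assertion. □
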